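# A Sharp Lower Bound for Single-Chain Gains in Stochastic Approximation for Incomplete Data, and Divergence of the Louis Gain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic approximation algorithm of Gu and Kong computes a maximum likelihood estimate (MLE) from incomplete data, estimating its gain from $m$ steps of a Markov chain per iteration. We determine how good such an estimate can be. Let the missing information be at most $\kappa$ times the observed information, and let the chain be reversible with nontrivial spectrum in $[0,\rho]$. Consider rules that see only the complete-data score functions of one stationary draw and $m-1$ transitions, and whose mean is always positive semidefinite. Their smallest worst-case distortion of the observed information at the MLE is exactly $1+\kappa/T_{m-1}(\rho^{-1/2})^2$, where $T_r$ is the Chebyshev polynomial.

The rule of Gu and Kong avoids distortion by giving up positivity, and we show what this costs. Take $n$ independent observations satisfying boundedness, concavity and mixing conditions, a chain started in equilibrium, steps $1/k$, and large $m$ and $n$. If the start lies beyond one standard error from the MLE, by any fixed margin, then with high probability the log-likelihood falls like $-\log k$ while the iterates remain where the conditions hold. For rounded normal data the algorithm then diverges. A normal example shows that centering the scores at their running mean does not restore convergence from distant starts.

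*AMS 2020 subject classification.* Primary 62L20; secondary 65C05, 60J22.

*Other Keywords:* Chebyshev polynomial, Incomplete data, Lower bound, Markov chain Monte Carlo, Missing information, Stochastic approximation.

## 1 Introduction.

Let the complete data $X$ have density $f(x|\theta)$, $\theta\in R^d$, and let a function $Y$ of $X$ be observed. Fix the observed value $y$. Write $\ell(\theta)$ for its log-likelihood and $\pi_\theta$ for the conditional law of $X$. Put

$$H=\nabla\log f,\qquad B=-\nabla^2\log f,\qquad h=\nabla\ell,\qquad J=-\nabla^2\ell .$$

The *missing information* $V(\theta)$ is the covariance of $H(\theta,X)$ under $\pi_\theta$. We assume throughout that it is finite and that the identities of Fisher and Louis [1] hold:

$$h(\theta)=\pi_\theta H(\theta,\cdot),\qquad J(\theta)=\pi_\theta B(\theta,\cdot)-V(\theta). \tag{1}$$

Gu and Kong [2] solve $h(\hat\theta)=0$ by stochastic approximation, with draws from a Markov chain whose invariant law is $\pi_\theta$. The optimal gain is $J(\hat\theta)^{-1}$ ([3]). They observe that averaging $B$ misses this target, and they average $B-HH^t$ instead. Their convergence theorem assumes that the iterates stay bounded and keep returning to a domain of attraction. It leaves open whether this happens from a reasonable start, and whether another rule would do better.

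Later work has mostly modified the algorithm. Stability is enforced by truncation or projection in [4] and [5], and a preliminary stage is added in [6]. Cai [7] returns to the complete-data information $B$. Delyon, Lavielle and Moulines [8] estimate $J$ by centering Louis' formula at a running mean of the scores. Zhang and Chen [9] clip the diagonal of that estimate and average the iterates as in [10]. Baey et al. [11] build a positive gain from the scores of individual observations.

There are fewer negative results. Examples in which poor mixing causes failure appear in [12], and lower bounds on the error of linear schemes with Markov noise appear in [13]. Closest in spirit to our bound is the theorem of Jacob and Thiery [14] that unbiased estimators cannot in general be converted into nonnegative unbiased ones. We know of no earlier lower bound for the estimation of the gain.

Our aim is to find the exact price of keeping the mean of the gain estimate positive semidefinite (Theorem 1), and to show what happens when it is not paid (Theorems 2 and 3). The proof of Theorem 1 combines a rare-event comparison, as in [14], with the moment matching method of [15] and [16]. The matching rule is a form of Chebyshev acceleration [17].

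## 2 The Algorithm.

Let $\Pi_\theta$ be a Markov kernel with invariant law $\pi_\theta$. At iteration $k$ the chain is continued for $m$ steps under $\Pi_{\theta_{k-1}}$, from $X_{k,0}=X_{k-1,m}$ to $X_{k,1},\dots,X_{k,m}$. Let $\bar H_k$ be the mean of the $m$ scores $H(\theta_{k-1},X_{k,i})$, and let $\bar I_k$ be a matrix computed from the same batch. The update is

$$\Gamma_k=(1-\gamma_k)\Gamma_{k-1}+\gamma_k\bar I_k,\qquad \theta_k=\theta_{k-1}+\gamma_k\Gamma_k^{-1}\bar H_k. \tag{2}$$

The choice made in [2], which we call the *Louis gain*, is

$$\bar I_k=\frac1m\sum_{i=1}^m (B-HH^t)(\theta_{k-1},X_{k,i}). \tag{3}$$

Let $G(\theta)$ be the mean of $\bar I_k$ when the parameter is frozen at $\theta$ and the chain is stationary. Two properties of $G$ matter.

The first is accuracy at $\hat\theta$. Let $g_1,\dots,g_d$ be the eigenvalues of $J(\hat\theta)^{-1}G(\hat\theta)$, and take $\gamma_k=1/k$. In the usual central limit theorem ([3]), which requires $0<g_i<2$, the variance in the $i$th eigencoordinate is $1/\{g_i(2-g_i)\}$ times its optimal value. We therefore call $\min_i\{g_i(2-g_i)\}_+$ the *efficiency*.

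The second is positivity away from $\hat\theta$, which makes the mean step point uphill. For (3), identity (1) gives

$$G=J-hh^t=-e^{-\ell}\,\nabla^2e^{\ell}. \tag{4}$$

So (3) imitates Newton's method for the likelihood itself, rather than for its logarithm. If $J\succ0$, then $G\succeq0$ exactly when

$$q(\theta)=h(\theta)^tJ(\theta)^{-1}h(\theta)$$

is at most 1. For quadratic $\ell$, $\sqrt{q(\theta)}$ is the distance from $\theta$ to $\hat\theta$ in standard errors, and we use that language in general.

## 3 The Best Possible Choice of Gain.

Fix $d\ge1$, $\kappa>0$ and $0<\rho<1$. A *problem* consists of a model, an observed value and a family of kernels. Let $\mathcal P$ be the class of problems satisfying the following for every $\theta$.

(C.1) **Missing information.** $J(\theta)\succ0$ and $V(\theta)\preceq\kappa J(\theta)$.

(C.2) **Spectrum.** $\Pi_\theta$ is reversible, and its spectrum on the mean-zero functions of $L^2(\pi_\theta)$ lies in $[0,\rho]$.

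The spectrum is automatically nonnegative for independence samplers, such as the one used in [2], and for random scan Gibbs samplers ([18]).

An *$m$-draw rule* is a procedure of the following kind.

- It is given $\theta$, and a state $X_1$ is drawn from $\pi_\theta$.
- For $i=2,\dots,m$ it selects an earlier state and a parameter $\vartheta_i$. The state $X_i$ is drawn by one transition of $\Pi_{\vartheta_i}$ from the selected state.
- Of each state it sees the whole function $H(\cdot,X_i)$, and hence also $B(\cdot,X_i)$. It has no other information about the problem beyond $d,\kappa,\rho$.
- It returns a symmetric matrix, assumed integrable, whose mean is denoted by $G(\theta)$.

The selections and the output may be adaptive, nonlinear and randomized. This covers (3), clipped and batch-centered versions of (3), and finite differences in $\theta$.

A rule is *safe* if $G(\theta)\succeq0$ for all $\theta$ and all problems in $\mathcal P$. Its *distortion* is the infimum of $\beta/\alpha$ over $0<\alpha\le\beta$ such that

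$$\alpha J(\hat\theta)\preceq G(\hat\theta)\preceq\beta J(\hat\theta)$$

in every problem of $\mathcal P$ that has an MLE. Thus positivity is required only of the mean, and accuracy only at the MLE. Put

$$Q=T_{m-1}(\rho^{-1/2})^2,\qquad D_m=1+\frac{\kappa}{Q},\qquad p(\lambda)=\frac{T_{m-1}(\sqrt{\lambda/\rho})^2}{Q}=\sum_{l=0}^{m-1}p_l\lambda^l .$$

**Theorem 1** *Let $m\ge1$.*

*(a) Run the chain at $\theta$ and write $H_i=H(\theta,X_i)$. The rule*

$$B(\theta,X_1)-\frac12\sum_{l=1}^{m-1}p_l\,(H_1-H_{l+1})(H_1-H_{l+1})^t \tag{5}$$

*satisfies $J(\theta)\preceq G(\theta)\preceq D_mJ(\theta)$ for all $\theta$ and all problems in $\mathcal P$.*

*(b) Every safe $m$-draw rule has distortion at least $D_m$.*

*(c) If safety and distortion are defined using only the normal location problems in $\mathcal P$ with autoregressive kernels, every safe $m$-draw rule has distortion at least $2D_m/3^{3/2}$.*

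**Corollary 1** *The largest efficiency that a safe $m$-draw rule can guarantee on $\mathcal P$ is $4D_m/(1+D_m)^2$.*

Indeed, efficiency at least $e>0$ confines every $g_i$ to $[1-\sqrt{1-e},\,1+\sqrt{1-e}]$, so (b) gives the upper bound. It is attained by $2/(1+D_m)$ times (5).

For $m=1$, rule (5) is the complete-data information. Hence no safe single-draw correction to $B$ improves its worst-case distortion at all. For $0<\varepsilon\le\kappa$, a safe rule with distortion at most $1+\varepsilon$ exists if and only if

$$m\ \ge\ 1+\frac{\operatorname{arcosh}\sqrt{\kappa/\varepsilon}}{\operatorname{artanh}\sqrt{1-\rho}} .$$

When $\kappa/\varepsilon$ and the relaxation time $\tau=1/(1-\rho)$ are large, this is about $\frac12\sqrt\tau\log(4\kappa/\varepsilon)$. In comparison, Louis' formula centered at the batch mean has $G=J+\operatorname{Cov}(\bar H_k)$, and in the worst case it needs $m$ of order $\tau\kappa/\varepsilon$.

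No finite $m$ allows a safe rule to be exact at the MLE. The sign change in (4) is therefore forced by the requirement $G(\hat\theta)=J(\hat\theta)$.

## 4 Application to Three Incomplete Data Models.

The following examples show the effect of the sign change. We take $\gamma_k=1/k$ and start the chain in equilibrium. The claims are made precise in Section 5.

**Rounded data.** Let $X_1,\dots,X_n$ be independent $N(\theta,1)$ variables, recorded to the nearest integer, and sample exactly from $\pi_\theta$. The log-likelihood is strongly concave on the whole line. Nevertheless, if $q(\theta_0)\ge1+\varepsilon$ and $m,n$ are large, then (2)–(3) gives $|\theta_k|\to\infty$ with high probability.

**Measurement error.** Take the logistic model and independence sampler of [2, Section 4], with a compactly supported covariate density and nonsingular Fisher information. Fix a start close to, but different from, the true value. For large $m$ and $n$, with high probability, $\ell(\theta_k)$ is approximately $\ell(\theta_0)-\log k$ for $e^{cn}$ iterations, where $c>0$.

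The successful experiment reported in [2] starts more than three standard errors from the true value. It uses unbounded covariates and fixed $m,n$, so our theorem does not cover it, and we have not rerun it.

**A missing normal observation.** Observe $Y\sim N(\theta,1)$ at $y=0$, and let an independent $W\sim N(\kappa\theta,\kappa)$ be missing. Then $\hat\theta=0$, the standard error is 1, and under $\pi_\theta$,

$$H(\theta,X)\sim N(-\theta,\kappa),\qquad B=1+\kappa. \tag{6}$$

Formula (4) suggests adding back the square of the running mean of the scores, as in [8]. This uses memory, so Theorem 1 does not apply. We show that the resulting gain, used without clipping, also diverges from distant starts.

## 5 Divergence Theorems.

Suppose that $x=(z_1,\dots,z_n)$, that $H=\sum_jH^{(j)}(\theta,z_j)$ and $B=\sum_jB^{(j)}(\theta,z_j)$, and that $\pi_\theta$ and $\Pi_\theta$ are products of factors $\pi_{\theta,j}$ and $\Pi_{\theta,j}$. Let $H_j^\circ$ and $B_j^\circ$ be the $j$th summands minus their means under $\pi_{\theta,j}$.

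Let $U$ be an open convex set containing a root $\hat\theta$ of $h$. In this section (C.1) and (C.2) are replaced by the following conditions, with $K\ge1$, $0<\rho<1$ and $\theta,\theta'\in U$.

(C.3) **Steps.** $\gamma_1=1$, $0<\gamma_k\le1$, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. We write $t_k=\gamma_1+\dots+\gamma_k$.

(C.4) **Curvature.** The eigenvalues of $J(\theta)/n$ lie in $[1/K,K]$, and $\|J(\theta)-J(\theta')\|\le Kn|\theta-\theta'|$.

(C.5) **Scores.** $|H_j^\circ|\le K$, $\|B_j^\circ\|\le K$, and $|H_j^\circ(\theta,z)-H_j^\circ(\theta',z)|\le K|\theta-\theta'|$.

(C.6) **Mixing.** For all $j,z,z'$, in total variation distance,

$$\|\Pi_{\theta,j}(z,\cdot)-\Pi_{\theta,j}(z',\cdot)\|\le\rho,\qquad \|\Pi_{\theta,j}(z,\cdot)-\Pi_{\theta',j}(z,\cdot)\|\le K|\theta-\theta'| .$$

(C.7) **Start.** $\theta_0\in U$ and $X_{0,m}\sim\pi_{\theta_0}$.

**Theorem 2** *Assume (C.3)–(C.7), and let $0<\varepsilon<1/2$. There are constants $n_0$ and $C$, depending only on $\varepsilon,d,K,\rho$ and $\{\gamma_k\}$, with the following property. If $m,n\ge n_0$, then with probability at least $1-\varepsilon$ the algorithm (2)–(3) satisfies, for every $k$ such that $\theta_0,\dots,\theta_k\in U$:*

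*(a) if $q(\theta_0)\ge1+\varepsilon$, then*

$$|\ell(\theta_k)-\ell(\theta_0)+t_k|\le\varepsilon t_k+C; \tag{7}$$

*(b) if $q(\theta_0)\le\frac12-\varepsilon$, then*

$$\sqrt n\,|\theta_k-\hat\theta|\le Ce^{-\varepsilon t_k/2}+\varepsilon. \tag{8}$$

*In both cases $\Gamma_{k+1}$ is invertible and $|\theta_{k+1}-\theta_k|\le Cn^{-1/2}$.*

Thus, for large $m$ and $n$, the radius of attraction lies between $1/\sqrt2$ and 1 standard errors.

**Corollary 2** *In case (a), the following hold on the same event.*

*(i) If $U=R^d$, then $|\theta_k|\to\infty$.*

*(ii) Suppose that $U$ contains the ball of radius $r$ about $\hat\theta$ and that $|\theta_0-\hat\theta|\le r/(2K)$. For $n$ large in terms of $r,K,C$, inequality (7) holds whenever $t_k\le nr^2/(8K)$. With $\gamma_k=1/k$ this covers all $k\le\exp\{nr^2/(8K)-1\}$.*

Even the true parameter may be too poor a start. Under the usual regularity conditions, $q$ at the true value is asymptotically $\chi^2_d$. This exceeds 1 with probability about 0.32, 0.61 and 0.96 for $d=1$, 2 and 5.

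The conditions hold for rounded data with $U=R$. Each conditional law is an exponential tilt of a fixed law on an interval of length 1. Its variance is at most $1/4$, so $3n/4\le J\le n$. Bounded centered moments give the remaining bounds.

In the logistic example, the $\theta$-derivatives of each complete-data log-likelihood term are bounded on bounded sets. This gives (C.5) and the Lipschitz part of (C.4). The importance weights are logistic probabilities, bounded away from zero and Lipschitz in $\theta$, which gives (C.6). By the law of large numbers, with probability tending to one, the rest of (C.4) holds on a fixed ball about the true value, and that ball contains a consistent root $\hat\theta$.

For the centered gain, define $\mu_k=(1-\gamma_k)\mu_{k-1}+\gamma_k\bar H_k$ and $S_k=\Gamma_k+\mu_k\mu_k^t$.

**Theorem 3** *In model (6), take independent exact draws, $\gamma_k=1/k$, and any fixed $m\ge1$ and $\kappa>0$. Use (2)–(3) with $S_k^{-1}$ in place of $\Gamma_k^{-1}$. Then*

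$$P(|\theta_k|\to\infty)\to1\quad\text{as }|\theta_0|\to\infty .$$

The proofs are in the Appendix.

## 6 Some Concluding Remarks.

Within one batch of one chain, positivity and accuracy of the gain are in conflict, and $D_m$ measures the conflict exactly. Rule (5) serves to show that the bound is sharp. Its coefficients can be large, and we make no claim about its variance.

The bound also indicates what a remedy must change. With a second, independent chain $X'$ and $H'=H(\theta,X')$, the matrix $B-\frac12(H-H')(H-H')^t$ has mean $J$ at every $\theta$. This is the familiar double sampling device. Averaging the iterates ([9], [10]), using individual scores with memory ([11]), and debiasing with an unbounded random number of transitions ([19]) also lie outside Theorem 1.

Theorem 2 does not treat small $m$, or starts with $\frac12\le q(\theta_0)\le1$.

## Appendix: Proofs of the Theorems.

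### Proof of Theorem 1.

**The upper bound.** Fix $\theta$ and $v\in R^d$. Let $\nu$ be the spectral measure of $v^t(H-h)$ under $\Pi_\theta$. It has mass $v^tVv$ and is supported on $[0,\rho]$. Also

$$\tfrac12E\{v^t(H_1-H_{l+1})\}^2=\int(1-\lambda^l)\,d\nu .$$

Since $p(1)=1$, identity (1) gives

$$v^tGv=v^t(J+V)v-\int(1-p)\,d\nu=v^tJv+\int p\,d\nu .$$

As $0\le p\le1/Q$ on $[0,\rho]$, part (a) follows from (C.1).

**Weights.** For (b) and (c) it suffices to take $d=1$. For larger $d$, append parameters that are the means of fully observed unit normal variables, observed at zero, and apply the argument to the $(1,1)$ entry of the output.

If $r=m-1\ge1$, set $\lambda_j=\rho\cos^2(j\pi/2r)$ for $j=0,\dots,r$. Lagrange interpolation gives

$$\phi(1)=\sum_jc_j\phi(\lambda_j)\quad(\deg\phi\le m-1),\qquad c_j=\prod_{i\ne j}\frac{1-\lambda_i}{\lambda_j-\lambda_i}. \tag{9}$$

The sign of $c_j$ is $(-1)^j$, and $Qp(\lambda_j)=\cos^2(j\pi/2)$. Taking $\phi=Qp$ and $\phi=1$, we find that the positive and negative parts satisfy

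$$\sum_jc_j^+=Q,\qquad \sum_jc_j^-=Q-1 .$$

For $m=1$ the same facts hold with the single node $\lambda_0=\rho$ and $c_0=1$.

For $\delta>0$ and $u\in[0,1]$, define

$$w_j(u)=\delta(c_j^-+uc_j)\ge0,\qquad a(u)=\delta(Q/\kappa+1-u).$$

Then $\sum_jw_j(u)=\delta(Q-1+u)\le\kappa a(u)$. The total $b=a(u)+\sum_jw_j(u)$ does not depend on $u$.

**Poisson problems.** In problem $u$, the observed counts $Y^\pm$ and the missing counts $W_j^\pm$ are independent Poisson variables with means $\frac12a(u)e^{\pm\theta}$ and $\frac12w_j(u)e^{\pm\theta}$. With $z=y^+-y^-$,

$$H(\theta,X)=\Lambda-b\sinh\theta,\qquad \Lambda=z+\sum_j(W_j^+-W_j^-).$$

Here $J=a(u)\cosh\theta$ and $V=\sum_jw_j(u)\cosh\theta$, so (C.1) holds. If $z=0$, then $\hat\theta=0$. Since $b$ is common to all these problems, a rule sees only the values $\Lambda_1,\dots,\Lambda_m$.

The kernel updates the counts independently by Poisson autoregression ([20]). Each individual counted in $W_j^\pm$ survives with probability $\lambda_j$. A Poisson number of new individuals, with mean $\frac12(1-\lambda_j)w_j(u)e^{\pm\theta}$, is then added.

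This kernel is reversible, because two successive stationary counts consist of a common Poisson part plus independent, identically distributed parts. For a count with mean $\mu$ and survival probability $\lambda$, it maps $\psi_s(w)=(1+s)^we^{-\mu s}$ to $\psi_{\lambda s}$. The coefficients of $\psi_s$ in $s$ are the Charlier polynomials, a complete orthogonal system. So the eigenvalues are $1,\lambda,\lambda^2,\dots$, and the product kernel satisfies (C.2).

**A mixture identity.** Run a rule at $\theta=0$, and first suppose that its selections are fixed in advance. They form a tree on $\{1,\dots,m\}$ rooted at 1. Put $\vartheta_1=0$.

Each individual is present at a connected set $A$ of vertices. Let $i$ be the vertex of $A$ nearest the root. Let $A$ have $e_1$ internal edges and $e_2$ edges joining it to its complement. By Poisson splitting, the numbers of individuals of each sign present at exactly $A$ are independent, over $A$ and signs, and Poisson with means

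$$\tfrac12e^{\pm\vartheta_i}\sum_jw_j(u)\phi_A(\lambda_j),\qquad \phi_A(\lambda)=\lambda^{e_1}(1-\lambda)^{e_2}.$$

The degree of $\phi_A$ is at most $m-1$. By (9), this mean exceeds its value at $u=0$ by $\frac12e^{\pm\vartheta_i}u\delta\,\phi_A(1)$. The excess is $u\delta/2$ when $A$ is the whole tree, and zero otherwise.

Individuals present at every vertex shift all the $\Lambda_i$ equally, just as observed counts do. Let $\zeta_u$ be the difference of two independent Poisson variables with mean $u\delta/2$. We have shown that the law of $(\Lambda_i)$ in problem $u$ with $z=0$ is the mixture of its laws in problem 0 over $z\sim\zeta_u$.

This remains true for adaptive rules. Condition on the rule's random seed. A sequence of values then determines the selections, and its probability equals its probability under those selections fixed in advance.

Let $g_u(z)$ be the mean output at $\theta=0$ in problem $u$ with data $z$. It follows that

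$$g_u(0)=E\,g_0(\zeta_u). \tag{10}$$

Safety gives $g_0(z)\ge0$ for all $z$, and $P(\zeta_1=0)\ge e^{-\delta}$. Therefore

$$\beta a(1)\ge g_1(0)\ge e^{-\delta}g_0(0)\ge e^{-\delta}\alpha a(0).$$

Since $a(0)/a(1)=D_m$, letting $\delta\to0$ proves (b).

**Normal problems.** Now observe $Y\sim N(a(u)\theta,a(u))$ at the value $z$, and let independent $W_j\sim N(w_j(u)\theta,w_j(u))$ be missing. Then $H=\Lambda-b\theta$ with $\Lambda=z+\sum_jW_j$, and $J=a(u)$. Use the kernel

$$W_j'=\lambda_jW_j+N\big((1-\lambda_j)w_j\theta,\ (1-\lambda_j^2)w_j\big).$$

It is reversible, with Hermite eigenfunctions, and (C.1) and (C.2) hold.

On a fixed tree started at $\theta=0$, the means and covariances of the values of $W_j$ are $w_j$ times polynomials in $\lambda_j$ of degree at most $m-1$. At $\lambda=1$ the mean polynomials equal 0 and the covariance polynomials equal 1. By (9), identity (10) holds with $\zeta_u\sim N(0,u\delta)$. Adaptivity arises only for $m\ge2$, where the laws have densities and the preceding argument applies to them.

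The density of $\zeta_1$ is at least $3^{-1/2}$ times that of $\zeta_{1/3}$. Since $g_0\ge0$, we get $\beta a(1)\ge3^{-1/2}\alpha a(1/3)$. Finally $a(1/3)/a(1)\ge2D_m/3$, which proves (c). This holds for every $\delta$, so it does not depend on the data being scarce. ∎

### Proof of Theorem 2.

For a sequence $(a_k)$, define $\langle a\rangle_0=0$ and $\langle a\rangle_k=(1-\gamma_k)\langle a\rangle_{k-1}+\gamma_ka_k$. Since $\gamma_1=1$, this is a convex combination of $a_1,\dots,a_k$.

**Lemma 1** *Let $a_j\ge0$.*

*(i) Suppose $\langle a\rangle_j\le\eta$ for $j\le k$. Then $\gamma_ka_k\le\eta$ and*

$$\sum_{k_0<j\le k}\gamma_ja_j\le\eta(1+t_k-t_{k_0}).$$

*If $x_{k_0}=0$ and $x_j=(1-c\gamma_j)x_{j-1}+\gamma_ja_j$ with $0<c\le1$, then $x_k\le\eta/c$.*

*(ii) If $(a_k)$ is adapted to a filtration and $E(a_k^2|\mathcal F_{k-1})\le\eta^2$, then*

$$E\sup_k\langle a\rangle_k\le\eta\Big\{1+4\Big(\sum\gamma_k^2\Big)^{1/2}\Big\}.$$

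*Proof.* In (i), the first claim is immediate. The second follows by summing $\gamma_ja_j=\langle a\rangle_j-\langle a\rangle_{j-1}+\gamma_j\langle a\rangle_{j-1}$. For the third, $y_j=x_j-\langle a\rangle_j$ satisfies

$$y_j=(1-c\gamma_j)y_{j-1}+(1-c)\gamma_j\langle a\rangle_{j-1},$$

so $y_j\le(1-c)\eta/c$.

In (ii), put $a_k'=a_k-E(a_k|\mathcal F_{k-1})$ and $\mathcal M_k=\sum_{j\le k}\gamma_ja_j'$. Then

$$\langle a'\rangle_k-\mathcal M_k=(1-\gamma_k)(\langle a'\rangle_{k-1}-\mathcal M_{k-1})-\gamma_k\mathcal M_{k-1}.$$

Thus $|\langle a'\rangle_k|\le2\sup_j|\mathcal M_j|$, and Doob's inequality applies. ∎

The algorithm is equivariant under affine changes of parameter, so we replace $\theta$ by $\sqrt n(\theta-\hat\theta)$. Now $\hat\theta=0$, the eigenvalues of $J$ lie in $[1/K,K]$, and

$$H-h=n^{-1/2}\sum_jH_j^\circ,\qquad B-\pi_\theta B=n^{-1}\sum_jB_j^\circ .$$

The Lipschitz constants of $J$, $H_j^\circ$ and $\Pi_{\theta,j}$ become $Kn^{-1/2}$. On $U$, strong concavity gives

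$$\frac{|h(\theta)|^2}{2K^3}\le\ell(0)-\ell(\theta)\le\frac K2|h(\theta)|^2. \tag{11}$$

Define the simulation errors $\xi_k,E_k$ and their size $N_k$ by

$$\bar H_k=h(\theta_{k-1})+\xi_k,\qquad \bar I_k=J(\theta_{k-1})+E_k-\bar H_k\bar H_k^t,\qquad N_k=|\xi_k|^2+\|E_k\|.$$

**Lemma 2** *There are $\eta>0$, $n_1$ and $C$ with the following property. Suppose that $n\ge n_1$, that $q(\theta_0)$ is as in (a) or (b), that $\theta_0,\dots,\theta_{k-1}\in U$, and that $\langle N\rangle_j\le\eta^2$ for $j\le k$. Then $\Gamma_k$ is invertible and $|\theta_k-\theta_{k-1}|\le C$. If also $\theta_k\in U$, the corresponding bound (7) or (8), expressed in the new units, holds.*

*Proof.* Recall that $\mu_k=\langle\bar H\rangle_k$ for $k\ge1$, and set $\mu_0=h(\theta_0)$. Let

$$e_k=h(\theta_k)-\mu_k,\qquad M_k=\langle\bar H\bar H^t\rangle_k-\mu_k\mu_k^t\succeq0,\qquad M_0=0 .$$

Direct calculation gives

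$$
\begin{aligned}
\mu_k&=h(\theta_{k-1})-(1-\gamma_k)e_{k-1}+\gamma_k\xi_k,\\
\bar H_k&=\mu_k+(1-\gamma_k)(e_{k-1}+\xi_k),\\
M_k&=(1-\gamma_k)\{M_{k-1}+\gamma_k(e_{k-1}+\xi_k)(e_{k-1}+\xi_k)^t\},\\
\Gamma_k&=S_k-\mu_k\mu_k^t,\qquad S_k=\langle J(\theta_{\cdot-1})+E\rangle_k-M_k .
\end{aligned}\tag{12}
$$

*Step 1: once established, the descent persists.* Let $\omega>0$ be small, and take $\eta,n^{-1/2}\le\omega$. Call $k_0$ an *entry time* if

$$|e_{k_0}|\le\omega,\qquad \operatorname{tr}M_{k_0}\le\omega,\qquad \ell(0)-\ell(\theta_{k_0})\ge\omega^{-2}.$$

We show by induction that, after an entry time and while the iterates stay in $U$,

$$|e_k|\le C_*\omega,\qquad |\ell(\theta_k)-\ell(\theta_{k_0})+t_k-t_{k_0}|\le\varepsilon(1+t_k-t_{k_0}). \tag{13}$$

The constants in $O(\cdot)$ below do not depend on $\omega$, $C_*$ or $k$. We choose $C_*$ from them, and then take $\omega$ small, with $C_*\omega\le1$ in particular.

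Assume (13) up to $k-1$. Then $\ell(0)-\ell(\theta_{k-1})\ge\omega^{-2}-1$. By (11), (12) and $\gamma_k|\xi_k|\le\eta$, we have $1/|\mu_k|=O(\omega)$. Also

$$\operatorname{tr}M_k\le\omega+2C_*^2\omega^2+2\omega^2 .$$

For small $\omega$, the eigenvalues of $S_k$ therefore lie in $[1/(2K),2K]$, and $s=\mu_k^tS_k^{-1}\mu_k\ge2$. The matrix $S_k^{-1/2}\Gamma_kS_k^{-1/2}$ has one eigenvalue $1-s$, and the others equal 1. Moreover $\Gamma_k^{-1}\mu_k=-S_k^{-1}\mu_k/(s-1)$. Hence $\Gamma_k^{-1}$ has eigenvalues in $[-O(\omega^2),O(1)]$, and

$$\Gamma_k^{-1}\mu_k=O(\omega),\qquad \mu_k^t\Gamma_k^{-1}\mu_k=-1+O(\omega^2). \tag{14}$$

The step $\Delta_k=\theta_k-\theta_{k-1}$ thus satisfies

$$\Delta_k=\gamma_k(1-\gamma_k)\Gamma_k^{-1}e_{k-1}+\gamma_kO(\omega+|\xi_k|)=O(1).$$

Suppose $\theta_k\in U$, and write $J_k=J(\theta_k)$. Taylor's formula gives

$$e_k=(1-\gamma_k)e_{k-1}-\gamma_k\xi_k-J_{k-1}\Delta_k+O(\omega|\Delta_k|)=O(1).$$

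Put $\tilde e_k=J_k^{-1/2}e_k$. Since $J_k^{-1/2}-J_{k-1}^{-1/2}=O(\omega|\Delta_k|)$,

$$\tilde e_k=(1-\gamma_k)\big(I_d-\gamma_kJ_{k-1}^{1/2}\Gamma_k^{-1}J_{k-1}^{1/2}\big)\tilde e_{k-1}+\gamma_kO(\omega+|\xi_k|).$$

For $x\ge0$ we have $|1-x|\le1+x^2$. The negative eigenvalue contributes only $\gamma_kO(\omega^2)$. So, for a constant $C_1$,

$$|\tilde e_k|\le(1-\gamma_k)(1+C_1\gamma_k^2)|\tilde e_{k-1}|+C_1\gamma_k(\omega+|\xi_k|).$$

Iterating from $k_0$ and using Lemma 1(i),

$$|\tilde e_k|\le(\sqrt K+2C_1)\,\omega\prod_j(1+C_1\gamma_j^2).$$

This fixes $C_*$ and proves the first part of (13). Next, (12) and (14) give

$$\ell(\theta_k)-\ell(\theta_{k-1})=h(\theta_{k-1})^t\Delta_k+O(|\Delta_k|^2)=-\gamma_k+\gamma_kO(\omega^2+|e_{k-1}|^2+|\xi_k|^2).$$

By Lemma 1(i), the errors sum to $O\{(1+C_*^2)\omega^2\}(1+t_k-t_{k_0})$. For small $\omega$ this proves the second part. We now fix $\omega$.

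*Step 2: entry occurs in bounded time in case (a).* If $\ell(0)-\ell(\theta_0)\ge\omega^{-2}$, then 0 is an entry time. Otherwise, by (11), the pair $(h_0,J_0)=(h(\theta_0),J(\theta_0))$ lies in a fixed compact set on which $J_0\succ0$ and $h_0^tJ_0^{-1}h_0\ge1+\varepsilon$.

Consider the ideal recursion with $\xi_k=0$, $E_k=0$, $J\equiv J_0$ and $h(\theta)=h_0-J_0(\theta-\theta_0)$. In coordinates with $J_0=I_d$, we have $h(\theta_k)=s_kv$ for a fixed unit vector $v$, where

$$s_0=\sqrt{q(\theta_0)},\qquad s_k=s_{k-1}+\frac{\gamma_ks_{k-1}}{\langle s_{\cdot-1}^2\rangle_k-1}.$$

By induction $s_k$ increases and the denominator is at least $\varepsilon$, so every $\Gamma_k$ is invertible. If $s_k$ were bounded, its increments would be at least a positive constant times $\gamma_k$, which is impossible. Hence $s_k\to\infty$.

Identify $\mu_k$ and $e_k$ with their coordinates along $v$. Then $\mu_k\to\infty$ and $e_k\ge0$. Use $\langle s_{\cdot-1}^2\rangle_k\ge\mu_k^2$ and $s_{k-1}=\mu_k+(1-\gamma_k)e_{k-1}$. Once $\mu_k^2\ge3$, these give

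$$e_k\le(1-\gamma_k/2)e_{k-1}+2\gamma_k/\mu_k .$$

So $e_k\to0$, and then $M_k\to0$ by (12). At some finite $k_0$, in the coordinates of Step 1,

$$|e_{k_0}|<\omega,\qquad \operatorname{tr}M_{k_0}<\omega,\qquad |h(\theta_{k_0})|^2>2K^3\omega^{-2}. \tag{15}$$

Since the ideal $\Gamma_j$ are invertible, the first $k_0$ steps depend continuously on $(h_0,J_0)$ and on small perturbations of the recursion. While the iterates are in $U$, the true recursion is such a perturbation. Indeed $N_j\le\eta^2/\gamma_j$, and $h$ and $J$ differ from their ideal forms by $O(n^{-1/2})$ at bounded distance from $\theta_0$.

Cover the compact set by finitely many neighborhoods on which the strict inequalities (15) persist. For small $\eta$ and large $n$, the true recursion then has invertible gains and bounded steps until it leaves $U$ or satisfies (15). One of these happens within a bounded time. By (11), a time satisfying (15) is an entry time. The change in $\ell$ up to then is bounded, so (13) gives (7).

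*Step 3: case (b).* Use coordinates with $J(0)=I_d$, which changes only the constants. By (C.4), $\theta_0$ is bounded. On bounded subsets of $U$,

$$h(\theta)=-\theta+O(n^{-1/2}),\qquad J(\theta)=I_d+O(n^{-1/2}).$$

Hence $|\theta_0|^2\le\frac12-\varepsilon+O(n^{-1/2})$. Suppose inductively that $|\theta_j|^2\le(1-\varepsilon)/2$ for $j<k$. Then

$$\langle|\bar H|^2\rangle_k\le(1-\varepsilon)/2+O(\eta+n^{-1/2}).$$

For small $\eta$ and large $n$, the eigenvalues of $\Gamma_k$ thus lie in $[\frac12+\frac\varepsilon4,\,2]$. It follows that $\|I_d-\gamma_k\Gamma_k^{-1}\|\le1-\varepsilon\gamma_k/2$, and

$$|\theta_k|\le(1-\varepsilon\gamma_k/2)|\theta_{k-1}|+2\gamma_k\{|\xi_k|+O(n^{-1/2})\}.$$

Lemma 1(i) gives $|\theta_k|\le e^{-\varepsilon t_k/2}|\theta_0|+O\{(\eta+n^{-1/2})/\varepsilon\}$. This closes the induction and proves (8). ∎

Let $\sigma$ be the first $k$ at which $\Gamma_k$ is singular, or $|\theta_k-\theta_{k-1}|>C$, or $\theta_k\notin U$.

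**Lemma 3** *Uniformly in $n$ and $\theta_0$, $\ E\sup_{k\le\sigma}\langle N\rangle_k=O(m^{-1/2})$.*

*Proof.* Let $\mathcal F_k$ be the history through iteration $k$. Then $\{\sigma\ge k\}\in\mathcal F_{k-1}$. We set the variables below to zero for $k>\sigma$. Define

$$F_r(\theta,x)=\Pi_\theta^r\{H(\theta,\cdot)-h(\theta)\}(x),\qquad \Psi(\theta,x)=\sum_{r\ge1}\rho^{-r/2}|F_r(\theta,x)|,$$

and put $\Psi_k=\Psi(\theta_{k-1},X_{k,0})$. Within batch $k$, write $\theta=\theta_{k-1}$ and

$$H(\theta,X_{k,i})-h(\theta)=F_i+\zeta_i,\qquad F_i=F_i(\theta,X_{k,0}).$$

*The fluctuations.* Given $\mathcal F_{k-1}$, $\zeta_i$ is $n^{-1/2}$ times a sum of bounded centered terms, one from each of $n$ independent chains. By (C.6), bounded functions of one chain at times $i$ and $l$ have covariance $O(\rho^{|i-l|})$. Also $\operatorname{Cov}(\zeta_i)=V(\theta)+O(\rho^i)$.

The covariance of an entry of $\zeta_i\zeta_i^t$ with an entry of $\zeta_l\zeta_l^t$ is a sum of two products of covariances and a fourth cumulant. Cumulants add over the chains, so it too is $O(\rho^{|i-l|})$.

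For one chain, the batch mean of its term in $\zeta_i$, or of $B_j^\circ$, is bounded and has second moment $O(1/m)$. Its fourth moment is therefore also $O(1/m)$. With bars denoting batch means, these facts show that

$$Z_k=|\bar\zeta|^2+\Big\|\frac1m\sum_i\zeta_i\zeta_i^t-V(\theta)\Big\|+\|\bar B-\pi_\theta B\|$$

satisfies $E(Z_k^2|\mathcal F_{k-1})=O(1/m)$. By (1),

$$E_k=(\bar B-\pi_\theta B)-\Big\{\frac1m\sum_i(F_i+\zeta_i)(F_i+\zeta_i)^t-V(\theta)\Big\}+\xi_k\xi_k^t .$$

Use $\sum_i|F_i|^2\le\Psi_k^2$ and $2|F_i||\zeta_i|\le m^{1/2}|F_i|^2+m^{-1/2}|\zeta_i|^2$. We obtain

$$N_k=O\{Z_k+m^{-1/2}(1+\Psi_k^2)\}.$$

Lemma 1(ii) handles $Z_k$. It remains to show that $E\sup_k\langle\Psi^2\rangle_k=O(1)$.

*The transient.* We first show that $\Psi$ is Lipschitz in $\theta$, uniformly in $n$ and $x$. Put $\phi_r=\Pi_{\theta,j}^rH_j^\circ(\theta,\cdot)$, define $\phi_r'$ likewise at $\theta'$, and let $\delta=n^{-1/2}|\theta-\theta'|$. Both functions are $O(\rho^r)$. By (C.5) and (C.6), their oscillations satisfy

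$$\operatorname{osc}(\phi_0-\phi_0')=O(\delta),\qquad \operatorname{osc}(\phi_r-\phi_r')\le\rho\operatorname{osc}(\phi_{r-1}-\phi_{r-1}')+O(\delta\rho^r).$$

Also $\|\pi_{\theta,j}-\pi_{\theta',j}\|\le K\delta/(1-\rho)$, so $\pi_{\theta,j}(\phi_r-\phi_r')=O(\delta\rho^r)$. Thus $|\phi_r-\phi_r'|=O\{(r+1)\rho^r\delta\}$. Summing over $j$ and $r$ proves the Lipschitz claim.

Next, put

$$R_k=\sum_{r\ge1}\rho^{-r/2}\,|F_r(\theta_{k-1},X_{k,m})-F_{r+m}(\theta_{k-1},X_{k,0})| .$$

Given $\mathcal F_{k-1}$, the $r$th difference is $n^{-1/2}$ times a sum of independent centered terms of size $O(\rho^r)$. So $E(R_k^4|\mathcal F_{k-1})=O(1)$ by Minkowski's inequality. In the same way, (C.7) gives $E\Psi_1^2=O(1)$.

For $k<\sigma$ the step is at most $C$, so $\Psi_{k+1}\le\sqrt\rho\,\Psi_k+R_k+O(1)$. Iterating and applying the Cauchy–Schwarz inequality,

$$\Psi_k^2=O\Big(1+\Psi_1^2+\sum_{l\ge1}\rho^{l/2}R_{k-l}^2\Big),$$

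where $R_j=0$ for $j\le0$. For each $l$, apply Lemma 1(ii) to $a_k=R_{k-l}^2$ with the filtration $(\mathcal F_{k-l})$. Summing over $l$ completes the proof. ∎

For large $m$, Markov's inequality now gives $\sup_{k\le\sigma}\langle N\rangle_k\le\eta^2$ with probability at least $1-\varepsilon$. On this event Lemma 2 applies at every finite $k\le\sigma$. So $\sigma$ can only be the exit time from $U$, and Theorem 2 follows. ∎

### Proof of Corollary 2.

If $U=R^d$, then (7) gives $\ell(\theta_k)\to-\infty$, which proves (i).

For (ii), return to the original units. By (C.4), $\ell(\hat\theta)-\ell(\theta_0)\le nr^2/(8K)$. If the iterates up to $k$ are in $U$ and $t_k\le nr^2/(8K)$, then (7) and (C.4) give

$$|\theta_k-\hat\theta|^2\le\frac{5r^2}{8}+\frac{2KC}{n}.$$

For large $n$, the next step, of length at most $Cn^{-1/2}$, stays in the ball. Induction on $k$ proves (ii). ∎

### Proof of Theorem 3.

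By (6), $\bar H_k=-\theta_{k-1}+\xi_k$ and $S_k=\langle b\rangle_k-M_k$. Here $b_k$ is $1+\kappa$ minus the empirical variance of the scores in batch $k$, and $M_k$ is the empirical variance of $\bar H_1,\dots,\bar H_k$. The pairs $(\xi_k,b_k)$ are independent and identically distributed, and we use the same pairs for every $\theta_0$.

Almost surely $b_1\notin\{0,1\}$, and there is a finite $A\ge1$ such that, for all $k$,

$$|\langle b\rangle_k|\le A,\qquad \langle\xi^2\rangle_k\le A^2,\qquad \xi_k^2\le A^2\log(k+1).$$

Fix such an outcome. It suffices to prove divergence for all sufficiently large $|\theta_0|$.

Since $\theta_1=(1-1/b_1)\theta_0+\xi_1/b_1$, both $|\theta_1|$ and $|\theta_1-\theta_0|$ are of the exact order of $|\theta_0|$. Changing all signs if necessary, assume $\theta_1>0$. After enlarging $A$, we have $|\theta_0|\le A\theta_1$ and $M_2\ge\theta_1^2/A$ for all large $|\theta_0|$.

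Put $L=17A$, and let $v_k$ be the empirical standard deviation of $\theta_0,\dots,\theta_{k-1}$. Then $|\sqrt{M_k}-v_k|\le A$. We prove by induction that, if $\theta_1$ is large in terms of $A$,

$$M_k\ge L\quad\text{and}\quad|\xi_k|\le\theta_{k-1}/2\qquad(k\ge2). \tag{16}$$

This holds for $k=2$. Suppose it holds for $2\le j<k$. For those $j$ we have $-3M_j/2\le S_j\le-M_j/2$, and so

$$\frac{\theta_{j-1}}{3jM_j}\le\theta_j-\theta_{j-1}\le\frac{3\theta_{j-1}}{jL}. \tag{17}$$

Suppose that $M_k<L$. The sequence $jM_j$ is nondecreasing. Hence $k>2\theta_1^2/(AL)$ is large, and $M_j\le2L$ for $k/2\le j\le k$. By (17), the points $\theta_j$ with $k/2\le j<k$ are spaced at least $\theta_1/(6kL)$ apart. So $v_k\ge c\theta_1/L$ for an absolute constant $c>0$. For large $\theta_1$ this contradicts $v_k\le\sqrt L+A$. Thus $M_k\ge L$.

Next, for $1\le i<j<k$, (17) gives $0\le\theta_{j-1}-\theta_i\le(3\theta_{j-1}/L)\log(j/i)$. Since $j^{-1}\sum_{i\le j}\log^2(j/i)\le2$,

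$$v_j^2\le\frac1j\sum_{i=0}^{j-1}(\theta_{j-1}-\theta_i)^2\le\theta_{j-1}^2\Big(\frac{4A^2}{j}+\frac{18}{L^2}\Big).$$

Let $j_0=\lceil A^2L^2\rceil$ and take $\theta_1\ge AL$. For $j_0\le j<k$,

$$M_j\le2v_j^2+2A^2\le46\,\theta_{j-1}^2/L^2 .$$

The lower bound in (17) then gives $\theta_j^2-\theta_{j-1}^2\ge L^2/(69j)\ge4A^2/j$. Therefore, provided $\theta_1^2\ge4A^2\log(2j_0)$,

$$\theta_{k-1}^2\ge\theta_1^2+4A^2\log(k/j_0)\ge4A^2\log(k+1).$$

This completes the induction for (16) and shows that $\theta_k\to\infty$. ∎
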